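# Occupancy equivalence by a sum of squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Laroche, Tachet des Combes and Buckman state that every policy with a σ-finite occupancy measure shares that measure with a Markovian policy. As printed, the statement is false: a deterministic walk on the integers refutes it. We give a short proof of its conclusion in every case where the conclusion is true. For finite occupancy measures, discounted or not, expanding one square replaces the absolute-continuity and limiting arguments of earlier proofs. The same square with a weight gives a necessary and sufficient condition in the σ-finite case.

## 1 Introduction

In Reinforcement Learning, data are often collected by policies with memory, while most guarantees concern policies that see only the current state. The *occupancy measure*, which counts expected discounted visits to state-action pairs, links the two. Given a policy $\pi$, let $\tilde\pi$ play the actions in each state in the proportions recorded by the occupancy measure of $\pi$. The question is whether $\tilde\pi$ reproduces that measure.

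**Theorem 1 (Finite case of Theorem 2).** *Consider an MDP with a measurable state space, a standard Borel action space and any discount factor $\gamma\in[0,1]$. If $\pi$ has a finite occupancy measure, then $\tilde\pi$ exists and has the same occupancy measure.*

The main theorem of Laroche, Tachet des Combes and Buckman [1, Theorem 3] asserts this with "σ-finite" in place of "finite". **That assertion is false, so we do not prove it as printed.** We keep their hypothesis, determine exactly when their conclusion holds, and prove it in all those cases. Our comments concern the May 2022 version; a later version is [2].

The discounted theorem is classical [3, Section 6.9]. For absorbing MDPs, where *every* policy has a finite expected lifetime, see [4], [5, Lemma 4.2] and [6, Proposition 3.3]. The closest earlier work is that of Piunovskiy and Zhang [7, Lemma 2], who prove Theorem 1 on Borel state spaces. Feinberg and Sonin [8] showed in 1996 that a transient policy may have no equivalent stationary policy. We have not compared our counterexample with theirs and claim no priority for it. Our contribution is the sum-of-squares proof and the exact criterion it gives.

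Section 1.1 presents the counterexample, and Sections 1.2 and 1.3 fix the setting. Section 2 states the main theorem and compares its proof with earlier ones. Section 3 gives two applications and Section 4 the proof. The appendix shows that the hypotheses are sharp.

### 1.1 Illustrative counterexample

Take states $0,1,2,\dots$, initial state $0$, and $\gamma=1$. Action $+$ leads from $n$ to $n+1$, and action $-$ leads to $\max(n-1,0)$.

The policy $\pi$ works in stages $n=0,1,2,\dots$. In stage $n$ it makes $2^n+1$ round trips $n\to n+1\to n$ and then steps to $n+1$. Its trajectory is
$$0,1,0,1,0,\quad 1,2,1,2,1,2,1,\quad 2,3,2,\dots$$
and its visit counts are
$$\mu^\pi(n,+)=2^n+2,\qquad \mu^\pi(n+1,-)=2^n+1,\qquad \mu^\pi(0,-)=0 .$$
Every state is visited finitely often, so the occupancy measure is σ-finite.

For $n\ge1$ we have $\mu^\pi(n,+)=2\mu^\pi(n,-)$. The only Markovian policy that could have these counts is therefore
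$$\tilde\pi(+|0)=1,\qquad \tilde\pi(+|n)=\tfrac23\quad(n\ge1).$$
This is a biased random walk. By the gambler's ruin formula, it reaches $0$ from $1$ with probability $\frac{1/3}{2/3}=\frac12$. Hence
$$\mu^{\tilde\pi}(0,+)=1+\tfrac12+\tfrac14+\dots=2,\qquad\text{whereas}\qquad \mu^\pi(0,+)=3 .$$
So no Markovian policy has the occupancy measure of $\pi$. With reward $1$ in state $0$ and $0$ elsewhere, the returns of $\pi$ and $\tilde\pi$ also differ.

The faulty step in [1] is in its Appendix A.1. There the MDP is truncated, and the finite case is applied to $\pi$ and the unchanged $\tilde\pi$. But truncation changes the action proportions of $\pi$. If our example is stopped on leaving $\{0,\dots,N\}$, with $N\ge1$, then $\pi$ plays $+$ in state $N$ only once, and its proportion there is no longer $2/3$.

### 1.2 Background and notations

An MDP has measurable spaces $\mathcal S$ and $\mathcal A$ of states and actions, an initial law $p_0$, a transition kernel $p(\cdot|s,a)$, and a discount factor $\gamma\in[0,1]$, with $0^0=1$. An episode may end in an absorbing state $s_f\notin\mathcal S$. We therefore regard $p_0$ and $p(\cdot|s,a)$ as sub-probability measures on $\mathcal S$.

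All sets and functions are measurable unless stated otherwise. **Functions on $\mathcal S$ are extended by $0$ at $s_f$.** For a measure $\nu$ and a kernel $Q$ on $\mathcal S$, we write
$$\nu(f)=\int f\,d\nu,\qquad Qf(s)=\int Q(s,ds')f(s'),\qquad (\nu Q)(f)=\nu(Qf).$$

**Definition 1 (Policy).** A policy $\pi$ draws the action $A_t$ from a probability kernel $\pi(\cdot|H_t)$, where $H_t$ is the history up to and including the state $S_t$. Given $(H_t,A_t)$, the next state has law $p(\cdot|S_t,A_t)$.

**Definition 2 (Markovian policy).** As in [1], a policy is Markovian if $\pi(\cdot|H_t)=\pi(\cdot|S_t)$ for a single kernel that does not depend on $t$. The control literature calls such policies stationary.

### 1.3 Occupancy measures

**Definition 3 (Occupancy).** The occupancy measure of $\pi$ on $\mathcal S\times\mathcal A$ and its state occupancy on $\mathcal S$ are
$$\mu^\pi=\sum_{t\ge0}\gamma^t\,\mathbb P^\pi\big((S_t,A_t)\in\cdot\,\big),\qquad \nu^\pi=\mu^\pi(\cdot\times\mathcal A).$$

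As in the proof in [1], the σ-finiteness hypothesis refers to $\nu^\pi$, the measure against which derivatives are taken.

**Definition 4 (Induced policy).** A Markovian policy $\tilde\pi$ is induced by $\pi$ if
$$\mu^\pi(ds,da)=\nu^\pi(ds)\,\tilde\pi(da|s).\tag{1}$$

For σ-finite $\nu^\pi$, this says that $\tilde\pi(\alpha|\cdot)$ is a Radon–Nikodym derivative $d\mu^\pi(\cdot\times\alpha)/d\nu^\pi$ for every $\alpha\subseteq\mathcal A$, which is the definition in [1]. The discounted transition kernel of $\tilde\pi$ is
$$Q(s,ds')=\gamma\int_{\mathcal A}\tilde\pi(da|s)\,p(ds'|s,a).$$

## 2 The corrected occupancy equivalence

**Theorem 2 (Occupancy equivalence).** *Let $\pi$ be a policy whose state occupancy $\nu=\nu^\pi$ is σ-finite.*

* ***(a)*** *If $\mathcal A$ is standard Borel, an induced policy exists.*

*For any action space and any induced policy $\tilde\pi$:*

* ***(b)*** *$\mu^{\tilde\pi}\le\mu^\pi$. In particular, $\tilde\pi$ has σ-finite occupancy.*
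* ***(c)*** *If $\nu$ is finite, then $\mu^{\tilde\pi}=\mu^\pi$.*
* ***(d)*** *In general, $\mu^{\tilde\pi}=\mu^\pi$ if and only if there are $\nu$-integrable functions $\varphi_n:\mathcal S\to[0,\infty)$ with*
$$\liminf_{n}\varphi_n(s)>0\ \text{ for all }s\in\mathcal S,\qquad \nu\big((Q\varphi_n-\varphi_n)^+\big)\to0 .\tag{C}$$

**Remark:** Informally, (C) says that no mass flows in from infinity; Section 3.2 gives a concrete form. For finite $\nu$ it holds with $\varphi_n=1$, so (d) contains (c).

**Idea of the proof:** Let $g(s)$ be the fraction of the occupancy at $s$ that $\tilde\pi$ fails to reproduce. We follow $g$ along the trajectory of the *original* policy, starting from the value $0$ before time $0$. Conservation of mass forces the expected sum of squared increments to vanish, so $g$ never leaves $0$.

**Comparison with earlier proofs:** The proofs in [1, 6, 7] iterate the equation $\nu=p_0+\nu Q$ and must then show that the remainder $\nu Q^t$ tends to zero. Without discounting this is the hard step, and each prepares for it with a separate argument.

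* In [1], a three-case induction shows that the trajectory laws of $\pi$ are absolutely continuous with respect to those of $\tilde\pi$.
* In [7], $\nu^\pi\ll\nu^{\tilde\pi}$ is proved using an increasing sequence of predecessor sets and the Derman–Strauch theorem [9].
* The proof in [6] is the shortest we know. It splices $\pi$ with $\tilde\pi$ to show that $\tilde\pi$ terminates from almost every state. This uses the stronger assumption that every policy has a finite expected lifetime.

In Section 4, the single line (5) replaces both the preparatory argument and the analysis of the remainder. It needs no auxiliary policy and treats all discount factors together.

**Borrowed ingredients:** Parts (a) and (b), and the invariance of $\nu^\pi-\nu^{\tilde\pi}$ under $Q$, are standard [4, 6, 7]. Expanding a square is the usual Dirichlet-form way to show that an invariant function is constant, and (C) is in the style of the cutoff criteria of that theory [10, Section 1.6]. Here the device is applied along a non-Markovian trajectory. The necessity of (C) rests on the classical fact that the iterates of a potential tend to zero.

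**Sharpness:** No weaker assumption on the state occupancy alone can replace finiteness in (c), and (a) needs some assumption on $\mathcal A$. Both facts are proved in the appendix.

**Proposition 1.** *Let $\lambda$ be any infinite σ-finite measure on a measurable space $\mathcal S$. Some undiscounted three-action MDP on $\mathcal S$ has a policy with state occupancy $\lambda$ whose occupancy measure is that of no Markovian policy.*

**Proposition 2.** *With a general measurable action space, a policy whose episodes last two steps may have no induced policy.*

## 3 Direct applications

### 3.1 Discounted and episodic tasks

**Corollary 1.** *Let $\mathcal A$ be standard Borel. If $\gamma<1$, or if the episodes of $\pi$ have finite expected length, then $\mu^{\tilde\pi}=\mu^\pi$. The two policies then have the same expected return for every bounded reward.*

*Proof.* The mass $\nu(\mathcal S)$ is at most $1/(1-\gamma)$ and at most the expected episode length, so (a) and (c) apply. By Fubini's theorem, the expected return is the integral of the mean reward against the occupancy measure. ∎

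The applications to offline RL and replay buffers in [1] fall in this setting, so the counterexample does not affect them.

### 3.2 Unending tasks with little backtracking

**Corollary 2.** *Let $\mathcal A$ be standard Borel and $\gamma=1$. Let $\sigma_n\uparrow\mathcal S$ with $\nu(\sigma_n)<\infty$. If the expected number of steps of $\pi$ from $\mathcal S\setminus\sigma_n$ into $\sigma_n$ tends to $0$, then $\mu^{\tilde\pi}=\mu^\pi$.*

*Proof.* Take $\varphi_n=\mathbf 1_{\sigma_n}$ in (d). Then $(Q\varphi_n-\varphi_n)^+=\mathbf 1_{\mathcal S\setminus\sigma_n}\,Q\mathbf 1_{\sigma_n}$. By (2) below, its $\nu$-integral is the expected number of such steps. ∎

This covers, for instance, a task with infinitely many levels, in which the level never decreases and each level lasts a finite expected time.

## 4 Proof of Theorem 2

Throughout, $\mathbb E$ is expectation under $\pi$, and $\tilde\nu=\nu^{\tilde\pi}$.

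**(a) Existence.** We use the existence of conditional distributions [11, Theorem 6.3]: a probability measure on the product of a measurable space and a standard Borel space factors as its first marginal times a probability kernel. If $\nu=0$, any Markovian policy satisfies (1). Otherwise σ-finiteness gives $w>0$ with $\nu(w)=1$. Factor the probability measure $w(s)\mu^\pi(ds,da)$ and divide by $w$ to obtain (1).

**(b) Domination.** Let $u,v\ge0$ be functions on $\mathcal S$. Conditioning on $(H_{t-1},A_{t-1})$ and then using (1) gives
$$\mathbb E\sum_{t\ge1}\gamma^t\,u(S_{t-1})\,v(S_t)=\gamma\int\mu^\pi(ds,da)\,u(s)\int p(ds'|s,a)\,v(s')=\nu(u\,Qv).\tag{2}$$
Taking $u=1$ and adding the term $t=0$ gives the first equation below. The second holds because the states form a Markov chain under $\tilde\pi$.
$$\nu=p_0+\nu Q,\qquad\qquad \tilde\nu=\sum_{t\ge0}p_0Q^t=p_0+\tilde\nu Q.\tag{3}$$
By the first equation and induction, every partial sum of the series is at most $\nu$. Hence $\tilde\nu\le\nu$. Since $\mu^{\tilde\pi}(ds,da)=\tilde\nu(ds)\tilde\pi(da|s)$, this proves (b).

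**(c) Equality for finite occupancy.** By (b) and the Radon–Nikodym theorem, $\tilde\nu=(1-g)\nu$ for some $g:\mathcal S\to[0,1]$. We must show that $\nu(g)=0$.

If $v\ge0$ is $\nu$-integrable, every term of (3) is finite when applied to $v$. Subtracting the two equations gives
$$\nu(gv)=\nu(g\,Qv).\tag{4}$$
Put $G_t=g(S_t)$ for $t\ge0$, and $G_{-1}=0$.

Now let $\nu$ be finite. Expand the square below, using (2) for the cross term and then (4) with $v=g$:
$$\boxed{\ \mathbb E\sum_{t\ge0}\gamma^t(G_t-G_{t-1})^2=\nu(g^2)-2\nu(g\,Qg)+\gamma\,\nu(g^2)=(\gamma-1)\,\nu(g^2)\le0.\ }\tag{5}$$
So, almost surely, $\gamma^tG_t=\gamma^tG_{t-1}$ for all $t\ge0$. Since $G_{-1}=0$, every $\gamma^tG_t$ is zero. Therefore $\nu(g)=\mathbb E\sum_t\gamma^tG_t=0$. This proves (c), and with it Theorem 1.

**(d) The exact criterion.** The definitions of $g$ and $G_t$, and equation (4), did not use finiteness. Let $\varphi\ge0$ be $\nu$-integrable, and insert the weight $\varphi(S_t)$ in the same sum. All terms are finite, because $\nu(Q\varphi)\le\nu(\varphi)$ by (3). By (2), and by (4) with $v=\varphi g$,
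$$\begin{aligned}\mathbb E\sum_{t\ge0}\gamma^t\varphi(S_t)(G_t-G_{t-1})^2&=\nu(\varphi g^2)-2\nu\big(g\,Q(\varphi g)\big)+\nu(g^2\,Q\varphi)\\&=\nu\big(g^2(Q\varphi-\varphi)\big)\ \le\ \nu\big((Q\varphi-\varphi)^+\big).\end{aligned}$$

Assume (C), take $\varphi=\varphi_n$, and apply Fatou's lemma. Almost surely, $\gamma^tG_t=\gamma^tG_{t-1}$ whenever $S_t\in\mathcal S$, while $G_t=0$ whenever $S_t=s_f$. As before, every $\gamma^tG_t$ is zero, so $\nu(g)=0$.

Conversely, assume $\nu=\tilde\nu$. By σ-finiteness, choose $\psi:\mathcal S\to(0,1]$ with $\nu(\psi)<\infty$. For $n\ge1$ put $\varphi_n=\sum_{k<n}Q^k\psi$. Then $\psi\le\varphi_n\le n$, and $\nu(\varphi_n)\le n\,\nu(\psi)$ by (3). Since $Q\varphi_n-\varphi_n=Q^n\psi-\psi$,
$$\nu\big((Q\varphi_n-\varphi_n)^+\big)\le\nu(Q^n\psi)=\sum_{t\ge n}p_0(Q^t\psi).$$
The right side is a tail of the convergent series for $\nu(\psi)$, so it tends to $0$. This proves (C). ∎

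## 5 Conclusion

For finite occupancy measures, the equivalence between a policy and its induced Markovian policy follows from conservation of mass and one sum of squares. Under σ-finiteness alone, the induced policy never exceeds the original occupancy but can fall short of it. Equality holds exactly under condition (C).

## Appendix A: Sharpness

The proof of Theorem 2 does not use this appendix.

### A.1 Proof of Proposition 1

Let $v_n>0$ be the number of visits to state $n$ in Section 1.1. Partition $\mathcal S$ into countably many sets of finite $\lambda$-measure. Since $\lambda(\mathcal S)=\infty$, we can group consecutive sets into a partition $\xi_0,\xi_1,\dots$ with $v_n\le\lambda(\xi_n)<\infty$. Let $\lambda_n$ be $\lambda$ conditioned on $\xi_n$, and take $p_0=\lambda_0$. From any state of $\xi_n$, the actions $+$, $-$ and $\circ$ draw the next state from $\lambda_{n+1}$, $\lambda_{\max(n-1,0)}$ and $\lambda_n$ respectively.

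The policy plays the action sequence of Section 1.1, with one change. On first reaching $\xi_n$, it inserts a geometric number of actions $\circ$, possibly zero, with mean $\lambda(\xi_n)-v_n$.

Its choices depend only on its past actions. Given the action sequence, each state visited in $\xi_n$ therefore has law $\lambda_n$. So on $\xi_n$ we have $\mu^\pi(ds,\{a\})=c_{n,a}\lambda_n(ds)$, where $c_{n,\pm}$ are the counts of Section 1.1 and $c_{n,\circ}=\lambda(\xi_n)-v_n$. Summing over $a$ gives $\nu^\pi=\lambda$.

Suppose a Markovian policy has this occupancy measure. It plays $a$ with probability $c_{n,a}/\lambda(\xi_n)$ at $\lambda$-almost every state of $\xi_n$, and it almost surely never visits the exceptional null set. Once its $\circ$ steps are deleted, its block index is the biased walk of Section 1.1. It thus plays $+$ in $\xi_0$ twice on average, contradicting $c_{0,+}=3$. ∎

### A.2 Proof of Proposition 2

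We adapt the classical obstruction to regular conditional probabilities, due to Dieudonné [12]. Let $\mathcal A\subset[0,1]$ have outer Lebesgue measure $1$ without being Lebesgue measurable, and give it the trace of the Borel σ-algebra. Then $\kappa(\beta\cap\mathcal A)=\mathrm{Leb}(\beta)$, for Borel $\beta\subseteq[0,1]$, defines a probability measure on $\mathcal A$.

Take $\gamma=1$ and $\mathcal S=\{-1\}\cup[0,1]$ with its Borel sets. The initial state is $-1$, where action $a$ leads to state $a$. Every action taken in $[0,1]$ ends the episode. The policy draws $A_0\sim\kappa$ and then plays $A_1=A_0$.

On $[0,1]\times\mathcal A$, the measure $\mu^\pi$ has Lebesgue first marginal and is carried by the measurable set $\{(s,a):s=a\}$. A kernel satisfying (1) would therefore have $\tilde\pi(\{s\}\cap\mathcal A\,|\,s)=1$ for almost every $s\in[0,1]$. Then almost every $s$ would lie in $\mathcal A$, making $\mathcal A$ Lebesgue measurable, a contradiction. ∎
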